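# When Does an S-vine Copula Identify the Factor Rotation? Power-Law Factors, and Clayton, Frank and Joe Vines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Li (2025) choose the oblique rotation in an approximate factor model by fitting an S-vine copula with unknown margins, and assume that this determines the rotation. We prove identification in two settings, for any number of factors and any vine, when the marginal densities are positive and continuous on the real line.

First, let each factor have either power-law tails or all moments. We require of the true and competing copulas only a mild continuity condition in the tails, which the usual vines satisfy. The loadings of the power-law factors are then identified if and only if the density is not asymptotically invariant under a shear of two of them. Totally positive pair copulas exclude such shears. These include Gaussian, Clayton, Gumbel, Frank and Joe copulas in any combination, and the family need not be known.

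Second, we prove a Darmois–Skitovich theorem for Clayton, Frank and Joe vines with smooth margins. Suppose that, with at most one exception, the margins have long or superexponential tails. Then the rotation is identified within these families if and only if at most one factor is Gaussian white noise independent of the others. Clayton and Frank counterexamples show that conditions on the margins are needed.

*Keywords:* Darmois–Skitovich theorem; Heavy tails; Identification; Latent factor; Semiparametric copula model.

*JEL Classification:* C14, C32, C38.

## 1. Introduction

### 1.1 Background

In the approximate factor model
$$
X_t=\Lambda F_t+\varepsilon_t,\qquad t=1,\dots,T,\tag{1.1}
$$
the pairs $(\Lambda,F_t)$ and $(\Lambda M^{-1},MF_t)$ generate the same data for every invertible $K\times K$ matrix $M$. Individual factors and loadings have no meaning until $M$ is restricted. This is usually done through orthogonality or zero restrictions (Bai and Ng, 2013).

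Han and Li (2025) propose to let the dependence between the factors select $M$. They model the factors by a stationary vine (S-vine) copula with nonparametric margins, and maximize the likelihood jointly over the rotation and the copula. This works only if no other rotation of the factors has a copula in the model. They assume so, and examine the assumption in eight simulated two-factor designs. Only the jointly Gaussian design fails.

For independent factors the question is settled by the theorem of Darmois (1953) and Skitovich (1953): the rotation is identified if and only if at most one factor is normal (Comon, 1994). This paper gives corresponding results for vine-dependent factors.

### 1.2 Literature review

Ma and Sun (2007), Keziou et al. (2014) and Chen et al. (2015) develop copula-based methods of source separation. Bach and Jordan (2003) study sources that are Markov on a tree. We know of no earlier theorem that identifies the mixing matrix for general vines with unknown margins.

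Recent identification results for dependent components use other information. Mesters and Zwiernik (2024) impose zero patterns on higher cumulants. Ribot et al. (2025) obtain generic identification under pairwise mean independence. Both work with uncorrelated components, whereas vine factors are typically correlated. Xu et al. (2026) allow arbitrary dependence, but need several domains in which the components are scaled differently. We use a single distribution and no moment restrictions.

Our tail condition on copulas is modelled on the gauge functions of geometric extreme value theory (Nolde, 2014; Nolde and Wadsworth, 2022). Simpson et al. (2021) compute such functions for classes of vines. Two further ideas in the proofs are borrowed. One is that a linear group which is substantially larger than the diagonal group contains a shear; Borevich (1976) proves the definitive algebraic form. The other is to difference the log density, as in the classical theory (see Hyvärinen et al., 2024).

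### 1.3 Contribution

We obtain three results. The first two assume positive continuous marginal densities on $\mathbb R$.

First, power-law tails identify the rotation without a parametric copula. Suppose each factor has power-law tails or all moments. Theorem 3.1 gives a necessary and sufficient condition for the loadings of the power-law factors to be identified within a nonparametric class of *moderate* copulas. Theorem 3.2 verifies the condition for every vine of moderate, totally positive pair copulas, at every parameter value.

Second, Theorem 3.3 and Corollary 3.4 extend the Darmois–Skitovich and Comon theorems to vines of Clayton, Frank and Joe copulas with smooth margins. They cover normal margins. The competing model may use a different vine and different members of these families, and its margins are unrestricted. The corollary allows at most one margin with a tail that is neither long nor superexponential.

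Third, normality is not the only obstruction. Proposition 4.1 gives unidentified Clayton and Frank models for every parameter value. In the Frank model, even the sign of the dependence is unidentified.

### 1.4 Organization of the paper

Section 2 sets out the model, Section 3 states the results, Section 4 gives examples and Section 5 concludes. Appendix A proves the main results and Appendix B the technical lemmas.

We write $\|\cdot\|$ for the maximum norm, $e_a$ for a unit vector and $E_{ab}=e_ae_b^\top$. The logistic function is $\sigma(s)=(1+e^{-s})^{-1}$, with inverse $\operatorname{logit}$, and $\bar u=1-u$. Functions of one variable act on vectors coordinatewise. A matrix is *monomial* if it is a permutation matrix times an invertible diagonal matrix. The constant $C$ may change from line to line, and $\asymp$ denotes equality up to constant factors.

## 2. Model and Identification Problem

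### 2.1 Model setting

Let $F$ be a random vector in $\mathbb R^d$ with density $f$, margins $G_j$, marginal densities $g_j$ and copula density $c$. In applications to (1.1), $F$ is either one cross-section $F_t$ or the stacked vector of all $T$ cross-sections.

The vector $F$ has a *vine copula* if
$$
c(u)=\prod_{e=(a,b\mid D)}c_e(u_{a\mid D},u_{b\mid D}),\tag{2.1}
$$
where $e$ runs over the edges of a regular vine. The conditional distribution functions $u_{a\mid D}$ are computed recursively from the functions $h_e(u\mid v)=\int_0^uc_e(s,v)\,ds$ and their counterparts in the other argument. We write $\mathcal U_e=\{a,b\}\cup D$.

We use three standard facts (Bedford and Cooke, 2002; Kurowicka and Cooke, 2006).

- **(V1)** Each pair $\{a,b\}$ is the conditioned set of exactly one edge. Any other edge $e'$ with $a,b\in\mathcal U_{e'}$ lies in a higher tree.
- **(V2)** The subvector $F_{\mathcal U_e}$ has the vine copula formed by the edges $e'$ with $\mathcal U_{e'}\subseteq\mathcal U_e$. The copula of $(F_a,F_b)$ given $F_D$ is $c_e$.
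- **(V3)** For an edge $(a,b\mid D)$, the set $D$ can be ordered as $d_1,\dots,d_r$ so that each $(a,d_i\mid d_1,\dots,d_{i-1})$ is an edge.

In an S-vine model, both the stacked vector and each cross-section have vine copulas (Nagler et al., 2022). Apart from stationarity, this is all we need, so the Markov order is arbitrary.

### 2.2 The likelihood and the rotation

We take as given the first, principal component step, which recovers the factors up to an invertible matrix.

Let $Y_t=MF_t$ have margins $\widetilde G_k$ and marginal densities $\widetilde g_k$. The population likelihood of Han and Li is
$$
Q(M,\theta)=\operatorname E\Big[T\log|\det M|+\sum_{t,k}\log\widetilde g_k(Y_{kt})+\log c_\theta\big(\widetilde G(Y_1),\dots,\widetilde G(Y_T)\big)\Big].
$$
The expression in brackets is the logarithm of a probability density for the stacked vector $F$. If $\operatorname E|\log f(F)|<\infty$, then $Q$ equals $\operatorname E\log f(F)$ minus a Kullback–Leibler divergence. Under correct specification, $(M,\theta)$ is therefore a global maximizer exactly when $(Y_1,\dots,Y_T)$ has copula density $c_\theta$.

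Accordingly, we say that the *rotation is identified* within a class of copulas if every invertible $M$ for which the rotated factors have a copula in the class is monomial. The *loading of factor $a$ is identified* if, for every such $M$, some column of $M^{-1}$ is proportional to $e_a$. The $a$-th column of $\Lambda$ is then, up to scale, a column of $\Lambda M^{-1}$. The rotation is identified if and only if all loadings are.

### 2.3 Classes of copulas

Some restriction on the copulas is unavoidable, since every bivariate copula density is a vine. For a positive copula density $c$, put $L(z)=\log c(\sigma(z))$.

**Definition 1.** A continuous function $q:\mathbb R^d\to\mathbb R$ is *moderate* if $|q(z)|\le C(1+\|z\|)$ and
$$
q(z_n)-q(z_n')=o(r_n)\quad\text{whenever } r_n\to\infty,\ \|z_n\|=O(r_n),\ \|z_n-z_n'\|=o(r_n).
$$
A copula is moderate if it has a positive density and $L$ is moderate.

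Lipschitz functions are moderate, and so are linear combinations and compositions of moderate functions. Every copula whose density is positive and continuous on the closed cube is moderate. By Lemma B.1, so is every vine of Gaussian, Student, Clayton, Gumbel, Frank and Joe copulas and their reflections. A reflection replaces one or both arguments $u$ by $1-u$. Throughout, Clayton parameters are positive and correlations lie in $(-1,1)$.

**Definition 2.** A pair copula is *totally positive up to reflection* if $c(u,v)c(u',v')-c(u,v')c(u',v)$ does not change sign over $u<u'$, $v<v'$.

The independence, Gaussian, Clayton, Gumbel, Frank and Joe copulas and their reflections have this property (Müller and Scarsini, 2005; Joe, 2014).

**Definition 3.** The class $\mathcal C$ consists of the independence copula, the Clayton ($\theta>0$), Frank ($\theta\ne0$) and Joe ($\theta>1$) copulas, and their reflections. A *$\mathcal C$-vine* is a vine copula whose pair copulas all lie in $\mathcal C$.

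## 3. Identification

### 3.1 Factors with power-law tails

**Assumption 1.** Each $g_j$ is positive and continuous on $\mathbb R$. Each factor is either *light*, meaning that all its moments are finite, or *heavy*, meaning that
$$
\frac{\log g_j(s)}{\log|s|}\to-1-\alpha_j^\pm\quad\text{as } s\to\pm\infty,\qquad 0<\alpha_j^\pm<\infty .
$$

Let $\mathcal H$ be the set of heavy indices. Put $z_j(s)=\operatorname{logit}G_j(s)$ and $\ell(x)=1+\|z(x)\|$. We call $f$ *asymptotically invariant* under a matrix $S$ if
$$
\log f(Sx)-\log f(x)=o(\ell(x))\quad\text{as }\|x\|\to\infty.\tag{3.1}
$$
When all factors are heavy, this says that $f(Sx)/f(x)=\|x\|^{o(1)}$.

**Theorem 3.1.** *Suppose that Assumption 1 holds and that $F$ has a moderate copula. The following are equivalent.*

*(i) The loadings of all heavy factors are identified within the class of moderate copulas.*

*(ii) There are no distinct $a,b\in\mathcal H$ such that $f$ is asymptotically invariant under the shear $I+E_{ab}$.*

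Statement (i) ranges over all rotations, all moderate copulas and all competing margins. Statement (ii) consists of at most $d(d-1)$ conditions on the true density alone. The next theorem verifies them for vines.

**Theorem 3.2.** *Suppose that Assumption 1 holds and that $F$ has a vine copula with moderate pair copulas. Suppose that each edge $e=(a,b\mid D)$ with $a,b\in\mathcal H$ satisfies one of the following.*

*(a) $c_e$ is totally positive up to reflection.*

*(b) $c_e$ is a Student copula with $\nu$ degrees of freedom, and neither $\operatorname P(F_a>s\mid F_D=0)$ nor $\operatorname P(F_b>s\mid F_D=0)$ is of the form $s^{-\nu+o(1)}$ as $s\to\infty$.*

*Then the loadings of all heavy factors are identified within the class of moderate copulas. In particular, if all factors are heavy, $M$ is invertible and $MF$ has a moderate copula, then $M$ is monomial.*

**Remark 1.** For an S-vine, the theorem is applied to one cross-section, so the serial pair copulas play no role. The competing copula need not be a vine. The tail condition in (b) cannot be omitted, because a multivariate Student density satisfies (3.1) for every invertible $S$.

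### 3.2 Clayton, Frank and Joe vines

The Gaussian law shows that moderation and total positivity do not identify light factors. To cover such factors we use the form of the pair copulas.

**Assumption 2.** Each $g_j$ is positive and three times continuously differentiable on $\mathbb R$.

Consider the ratio $\operatorname P(F_j>s+\delta)/\operatorname P(F_j>s)$ as $s\to\infty$. The upper tail of $F_j$ is *long* if the ratio tends to $1$ for every $\delta>0$. It is *superexponential* if the ratio tends to $0$ for every $\delta>0$. The lower tail is classified through $-F_j$.

A factor is *exceptional* if one of its tails is of neither type. Normal and Student factors are not exceptional. Logistic factors are.

**Theorem 3.3.** *Suppose that Assumption 2 holds, that $M$ is invertible, and that the copulas of $F$ and $Y=MF$ are both $\mathcal C$-vines. Then each $Y_k$ satisfies at least one of the following.*

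*(a) It is a multiple of a single $F_j$.*

*(b) It is a linear combination of exceptional factors only.*

*(c) It is normal and independent of the other coordinates of $Y$.*

*If all pair copulas of $F$ are Frank or independence copulas, then (a) or (c) holds.*

Call factor $j$ *Gaussian white noise* if $F_{j1},\dots,F_{jT}$ are i.i.d. normal and independent of all other factors at all dates.

**Corollary 3.4.** *Let the factors follow an S-vine model with pair copulas in $\mathcal C$ and satisfy Assumption 2. Suppose that at most one factor is exceptional, or that all pair copulas are Frank or independence copulas. Then the rotation is identified within the class of S-vines with pair copulas in $\mathcal C$ if and only if at most one factor is Gaussian white noise.*

**Remark 2.** By Section 2.2, identification of the rotation implies that every global maximizer of a correctly specified population likelihood recovers the true factors up to order, sign and scale. This is the uniqueness of the rotation that Han and Li postulate. Their consistency theorem also assumes that the stepwise estimating equations have a unique root. We do not address that condition.

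## 4. Examples

### 4.1 The designs of Han and Li

Section 4.1 of Han and Li (2025) combines Gaussian, Clayton, Frank and Joe vines with $t_4$ or normal margins.

- The four $t_4$ designs are identified among all moderate copulas, by Theorem 3.2.
- The Clayton, Frank and Joe designs with normal margins are identified among S-vines with pair copulas in $\mathcal C$, by Corollary 3.4.
- The remaining design is jointly Gaussian and is not identified.

Their asymptotic theory, unlike these designs, assumes bounded support. With a positive copula density that case is elementary: the convex hull of the support is a box, and its faces fix the rotation.

### 4.2 Non-Gaussian failures of identification

**Proposition 4.1.** *(i) Let $(F_1,F_2)$ have the Clayton copula with parameter $\theta>0$ and margins $G_1=\sigma$, $G_2=\sigma^{1/\theta}$. Then $(-F_1,\,F_2-\theta F_1)$ has the same law as $(F_1,F_2)$.*

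*(ii) Let $F_1$ be uniform on $(0,1)$ and $F_2=\theta F_1+\epsilon$, where $\epsilon$ is standard logistic and independent of $F_1$. For every real $s$, the pair $(F_1,\,F_2+sF_1)$ has the Frank copula with parameter $\theta+s$, where parameter zero means independence.*

*Both failures of identification also occur in serially dependent first-order S-vine models.*

For $\theta=1$, the law in (i) is the bivariate logistic law of Gumbel (1961). Part (i) shows that Corollary 3.4 fails with two exceptional factors. Part (ii) shows that it fails if the marginal densities may vanish.

## 5. Conclusion

For power-law factors, a moderate and totally positive vine identifies the rotation against every moderate copula, so the copula family need not be known. For Clayton, Frank and Joe vines with smooth positive margins and at most one exceptional factor, Comon's criterion holds with Gaussian white noise in place of a normal source.

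Two cases are not settled here. We do not list all failures of identification with two or more exceptional factors. We also do not treat the loadings of light factors when pair copulas outside $\mathcal C$ are allowed.

## Appendix A. Proofs of the main results

Write $A=M^{-1}$ and $Y=MF$. A tilde marks objects belonging to $Y$, and $w_i=\operatorname{logit}\widetilde G_i$.

In Theorems 3.1–3.3, $f$ and $\widetilde c$ are positive and continuous. Hence each $w_i$ is an increasing homeomorphism of $\mathbb R$, and for almost every $y$,
$$
\log f(Ay)+\log|\det A|=\widetilde L(w(y))+\sum_i\log\widetilde g_i(y_i).\tag{A.1}
$$
Thus $\prod_i\widetilde g_i(y_i)$ agrees almost everywhere with a positive continuous function. Integrating all variables but one over a cube gives positive continuous versions of the $\widetilde g_i$. For these, (A.1) holds everywhere. On the $i$-th axis it reads
$$
\log\widetilde g_i(s)=\log f(sAe_i)-\widetilde L(w(se_i))+\text{const}.\tag{A.2}
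$$

**Proof of Theorem 3.1.** Steps 1–4 show that (ii) implies (i). In them, $Y=MF$ has a moderate copula.

*Step 1: the invariances form a group.* As $s\to\pm\infty$, the ratio $|z_j(s)|/\log|s|$ tends to $\alpha_j^\pm$ for a heavy factor and to infinity for a light one. Hence
$$
\ell(x)\asymp\log(2+\|x\|)+\max_{j\notin\mathcal H}|z_j(x_j)|,\tag{A.3}
$$
where an empty maximum is zero.

Let $\Gamma$ be the set of invertible matrices that leave the light coordinates unchanged and satisfy (3.1). By (A.3), $\ell(Sx)\asymp\ell(x)$ for $S\in\Gamma$, so $\Gamma$ is a group.

For $a\in\mathcal H$ and $\lambda>0$, both $z_a(\lambda s)-z_a(s)$ and $\log g_a(\lambda s)-\log g_a(s)$ are $o(\log|s|)$. Since $L$ is moderate,
$$
\exp(tE_{aa})\in\Gamma\qquad(a\in\mathcal H,\ t\in\mathbb R).\tag{A.4}
$$

*Step 2: the two logit scales are comparable.* Fix $x$ and $i$. Take the unit cube with a corner at $z(x)$ whose $j$-th side points in the direction of the sign of $M_{ij}$, chosen arbitrarily if $M_{ij}=0$. When $z(F)$ lies in this cube, $Y_i\ge(Mx)_i$.

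Lemma B.1(i) therefore gives $1-\widetilde G_i((Mx)_i)\ge e^{-C\ell(x)}$. The opposite cube gives the same bound for $\widetilde G_i((Mx)_i)$. The roles of $F$ and $Y$ can be exchanged, so
$$
1+\|w(Mx)\|\asymp\ell(x).\tag{A.5}
$$

Let $V=\operatorname{span}\{e_a:a\in\mathcal H\}$. Let $\mathcal I$ be the set of $i$ such that $M_{ib}\ne0$ for some $b\in\mathcal H$. Since $M$ is invertible, $|\mathcal I|\ge|\mathcal H|$.

For $i\in\mathcal I$, applying (A.5) along $e_b$ gives $w_i(s)=O(\log|s|)$. Applying it along $Ae_i$ then gives $\ell(sAe_i)=O(\log|s|)$. So $Ae_i$ has no light coordinate:
$$
Ae_i\in V\qquad(i\in\mathcal I).\tag{A.6}
$$

*Step 3: rescalings of the competing coordinates lie in $\Gamma$.* Fix $i\in\mathcal I$ and $\lambda>1$, and let $s\to\infty$. Put
$$
\Omega_s=\{x:(Mx)_i>s,\ \|z(x)\|\le C_1\log s\}.
$$
We have $\operatorname P(Y_i>s)\ge s^{-C}$ and $\operatorname P(\|z(F)\|>r)\le2de^{-r}$. For large $C_1$, therefore, $\operatorname P(F\in\Omega_s)\ge\frac12\operatorname P(Y_i>s)$.

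Let $S\in\Gamma$ multiply all heavy coordinates by $2\lambda$. On $\Omega_s$ the light coordinates are at most $s^{o(1)}$ in size, so $(MSx)_i>\lambda s$ for large $s$. Moreover $f(Sx)\ge s^{-o(1)}f(x)$ uniformly on $\Omega_s$. Thus
$$
\operatorname P(Y_i>\lambda s)\ge\operatorname P(F\in S\Omega_s)\ge s^{-o(1)}\operatorname P(Y_i>s).
$$
The lower tail is treated in the same way. Hence $w_i(\lambda s)-w_i(s)=o(\log|s|)$ for every $\lambda>0$.

By (A.2), (A.4) and (A.6), also $\log\widetilde g_i(\lambda s)-\log\widetilde g_i(s)=o(\log|s|)$. Now use (A.3), (A.5) and the moderation of $\widetilde L$ in (A.1). Multiplying $y_i$ by $\lambda$ changes $\log f(Ay)$ by $o(\ell(Ay))$. By (A.6), it does not change the light coordinates of $Ay$. Therefore
$$
\exp(tAE_{ii}M)\in\Gamma\qquad(i\in\mathcal I,\ t\in\mathbb R).\tag{A.7}
$$

*Step 4: extracting a shear.* The one-parameter groups (A.4) and (A.7) generate an arcwise connected subgroup of $\Gamma$. Every arcwise connected subgroup of a Lie group is a connected Lie subgroup (Yamabe, 1950). The Lie algebra $\mathfrak g$ of our subgroup contains the matrices $E_{aa}$ and $AE_{ii}M$ above, and $\exp\mathfrak g\subseteq\Gamma$.

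For $W\in\mathfrak g$ and distinct $a,b\in\mathcal H$,
$$
W':=-[E_{aa},[E_{bb},W]]=W_{ab}E_{ab}+W_{ba}E_{ba},\qquad W'+[E_{aa},W']=2W_{ab}E_{ab}.
$$
If $W_{ab}\ne0$, then $I+E_{ab}=\exp E_{ab}\in\Gamma$, contrary to (ii). Taking $W=AE_{ii}M$ gives $A_{ai}M_{ib}=0$ for all $i\in\mathcal I$ and distinct $a,b\in\mathcal H$.

For $i\in\mathcal I$, choose $b\in\mathcal H$ with $M_{ib}\ne0$. By (A.6), $Ae_i$ is then proportional to $e_b$. These columns are linearly independent and there are at least $|\mathcal H|$ of them. So every $e_b$ with $b\in\mathcal H$ occurs, which proves (i).

*Step 5: the converse.* Suppose that $S=I+E_{ab}$ satisfies (3.1) for some distinct $a,b\in\mathcal H$. The vector $Y=S^{-1}F$ has density $f(y)e^{\rho(y)}$, where $\rho$ is continuous and $\rho=o(\ell)$. Only the $a$-th margin changes, and
$$
\widetilde g_a(s)/g_a(s)=\operatorname E[e^{\rho(F)}\mid F_a=s].
$$
By Lemma B.1(i), this ratio is continuous. By the same bound, as $|s|\to\infty$, the event $\|z(F)\|>8|z_a(s)|$ has vanishing conditional probability and contributes $o(1)$ to the expectation. On its complement, $\rho(F)=o(\log|s|)$ uniformly.

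Hence $\log\widetilde g_a(s)-\log g_a(s)=o(\log|s|)$. So $Y_a$ is heavy with the same indices as $F_a$, and $w_a-z_a=o(|z_a|)$. It follows that
$$
\widetilde L(w(y))=L(z(y))+o(\ell(y))=L(w(y))+o(\|w(y)\|).
$$
Thus $Y$ has a moderate copula. No column of $S$ is proportional to $e_b$, so (i) fails. $\square$

**Proof of Theorem 3.2.** By Lemma B.1(ii), the copula of $F$ and its sub-vines are moderate. By Theorem 3.1, it suffices to derive a contradiction from (3.1) for $S=I+E_{ab}$ with distinct $a,b\in\mathcal H$.

Let $e=(a,b\mid D)$ be the edge given by (V1), and let $q$ be the density of $(F_a,F_b)$ given $F_D=0$. Up to a constant, $q$ is the integral of $f$ over the coordinates outside $\mathcal U_e$.

Let $R\to\infty$ and $x_a,x_b=O(R)$. By Lemma B.1(i), the region where the integrated coordinates satisfy $|z_j|\le C\log R$ carries at least half of this integral, both at $(x_a,x_b)$ and at $(x_a+x_b,x_b)$. On that region, $f(Sx)=R^{o(1)}f(x)$ uniformly. Hence
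$$
q(x_a+x_b,x_b)=R^{o(1)}q(x_a,x_b).\tag{A.8}
$$

*Case (a).* By (V2), the ratio $q(R,x_b)/q(0,x_b)$ is monotone in $x_b$. By (A.8), it is $R^{o(1)}$ at $x_b=R$ and at $x_b=-R$. It is therefore $R^{o(1)}$ at $x_b=0$, so $q(R,0)=R^{o(1)}$. But $q(\cdot,0)$ is integrable, by Lemma B.1(i) applied to the sub-vine on $\mathcal U_e$. This is a contradiction.

*Case (b).* For $j=a,b$, let $s_j(x)$ be the Student $t_\nu$ quantile of $\operatorname P(F_j\le x\mid F_D=0)$. Then $q$ is a bivariate Student density evaluated at $(s_a,s_b)$, multiplied by $s_a's_b'$.

Lemma B.1(i) gives $\log s_j(x)\asymp\log x$ as $x\to\infty$. Choose $\delta\in(0,1)$ such that $s_a(R^\delta)\le s_b(R)$ for large $R$. Then
$$
s_a'(R^\delta)\asymp\frac{q(R^\delta,R)}{q(0,R)}=R^{o(1)}\frac{q(R+R^\delta,R)}{q(R,R)}=R^{o(1)}.
$$
The first equality is (A.8). The second holds because $F_a$ is heavy and the sub-vine is moderate. Hence $s_a(x)=x^{1+o(1)}$, so $\operatorname P(F_a>x\mid F_D=0)=x^{-\nu+o(1)}$. This is excluded by assumption. $\square$

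**Proof of Theorem 3.3.** Suppose that (a) and (b) fail. Then $M_{ka}M_{kb}\ne0$ for some $a\ne b$ with $F_a$ not exceptional. For the last assertion of the theorem, suppose only that (a) fails, and take any $a\ne b$ with $M_{ka}M_{kb}\ne0$.

The density $f$ is $C^3$ and $\widetilde L$ is smooth, so repeated use of (A.2) shows that $\widetilde g_k$ is $C^3$. We use the regimes $\tau$ and profiles $[\,\cdot\,]^\tau$ defined in Appendix B. By Lemma B.4, it suffices to show that
$$
\Pi=\log\widetilde g_k+[\widetilde L]^\tau
$$
satisfies $\Pi'''=0$ for every $\tau$.

*A grid at infinity.* Choose $\eta_n\in\mathbb R^d$ with $k$-th coordinate zero as follows. Fix the other coordinates in increasing order of rank, each with its sign in $\tau$. Make each so large that both $y$ and $w(y)$ are in regime $\tau$ whenever $y-\eta_n$ stays bounded.

Row $a$ of $A$ has a nonzero entry outside column $k$, since otherwise $Y_k$ would be a multiple of $F_a$. Hence $(A\eta_n)_a$ tends to $+\infty$ or to $-\infty$.

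Let $B$ and $\Sigma$ be given by Lemma B.3(i) for $L$ and the index $a$. Put $m_2=|\Sigma|^2$ and $m_1=4B(m_2+1)+1$. Fix $t\in\mathbb R$ and $\delta>0$, and consider the points
$$
x_n(i,j,l)=A\eta_n+(t+l\delta)Ae_k+i\delta e_a+j\delta e_b,\qquad 0\le i\le m_1,\ \ 0\le j\le m_2,\ \ l\in\{0,1\}.
$$
A *box* is an index set $\{i,i+1\}\times\{j,j'\}\times\{0,1\}$ with $j<j'$. We compute the alternating sum of $\log f$ over the eight points of a box in two ways.

*Using the copula of $Y$.* By (A.1) and Lemma B.3(ii), at the grid points $\log f(x)$ equals $\Pi(y_k)$ plus a function of $y_{-k}$ plus $o(1)$, where $y=Mx$. Changing $l$ does not change $y_{-k}$. So the alternating sum converges to a third difference of $\Pi$, with the nonzero steps $\delta M_{ka}$, $\delta(j'-j)M_{kb}$ and $\delta$. Its arguments lie within $O(\delta)$ of $t$.

*Using the copula of $F$.* The coordinate $x_a$ depends only on $(i,l)$, and the other coordinates depend only on $(j,l)$. So the marginal log densities cancel, and only $L(z(x))$ remains. There are three cases.

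1. The pair copulas of $F$ are Frank or independence copulas. Then $\log c$ is uniformly continuous on $[0,1]^d$, and the increments of $G_a(x_a)$ in $i$ tend to zero. So the alternating sum tends to zero.

2. The tail in which $x_a$ diverges is long. Then the increments of $z_a(x_a)$ in $i$ tend to zero. Since $L$ is Lipschitz, so does the alternating sum.

3. That tail is superexponential. Then these increments tend to infinity. For each of the $2(m_2+1)$ pairs $(j,l)$, the points $z(x_n(i,j,l))$ cut $m_1$ long segments from a line parallel to the $a$-th axis. Fix $\epsilon>0$. For large $n$, each interval removed in Lemma B.3(i) meets at most two segments. By the choice of $m_1$, there is an $i$ whose segment avoids the removed intervals on all the lines.

   Across this segment, the increment of $L$ is within $2\epsilon$ of $\alpha(j,l)\Delta_l$. Here $\alpha(j,l)\in\Sigma$, and the increment $\Delta_l$ of $z_a$ does not depend on $j$. Two of the $m_2+1$ values of $j$ have the same pair $(\alpha(j,0),\alpha(j,1))$. On the corresponding box, the alternating sum is at most $8\epsilon$ in absolute value.

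There are finitely many boxes, and they do not depend on $n$ or $\epsilon$. In every case, therefore, one of the third differences of $\Pi$ is zero. By the mean value theorem, $\Pi'''$ vanishes within $O(\delta)$ of $t$. Letting $\delta\to0$ gives $\Pi'''(t)=0$. $\square$

**Proof of Corollary 3.4.** If two factors are Gaussian white noise, scale them to unit variance and rotate them by $45^\circ$. The copula of the process does not change, so the rotation is not identified.

Conversely, let $Y_t=MF_t$ follow an S-vine model with pair copulas in $\mathcal C$, where $M$ is not monomial. Call $Y_k$ *new* if row $k$ of $M$ has at least two nonzero entries, and let $m\ge1$ be the number of new factors. Apply Theorem 3.3 to the stacked vectors, with matrix $I_T\otimes M$. It shows that every new factor is Gaussian white noise for $Y$.

The other $K-m$ rows of $M$ retain $K-m$ true factors up to scale. Let $F_j$ be one of the remaining $m$. It is not a multiple of a single $Y_k$. It is not a combination of the retained factors either, so it involves a new factor, which is normal and hence not exceptional. Theorem 3.3, applied to $I_T\otimes M^{-1}$, shows that $F_j$ is Gaussian white noise.

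It remains to exclude $m=1$. In that case $Y_{kt}=M_{kj}F_{jt}+W_t$, where $W_t$ is a nonzero combination of the retained factors. Both $Y_{kt}$ and $F_{jt}$ are independent of those factors. Taking conditional expectations shows that $W_t$ is constant, which is impossible. So $m\ge2$, and at least two factors are Gaussian white noise. $\square$

**Proof of Proposition 4.1.** (i) Put $U=\sigma(F_1)$. By (B.1),
$$
\operatorname P(F_2\le x\mid U)=(1+U^\theta e^{-x})^{-1-1/\theta}.
$$
So $F_2=\theta\log U+\epsilon$ with $\epsilon$ independent of $U$. Then $-F_1=\operatorname{logit}(1-U)$ and $F_2-\theta F_1=\theta\log(1-U)+\epsilon$. The claim follows because $1-U$ is uniform.

(ii) It suffices to treat $s=0$ and $\theta\ne0$. Put $U=F_1$. The distribution function of $F_2$ is
$$
v=\int_0^1\sigma(x-\theta u)\,du=\frac1\theta\log\frac{1+e^x}{1+e^{x-\theta}}.
$$
Its inverse is $x=\chi(\operatorname{logit}v)$, with $\chi$ as in (B.2). Hence $\operatorname P(G_2(F_2)\le v\mid U=u)=\sigma(\chi(\operatorname{logit}v)-\theta u)$. This is the conditional distribution function of the Frank copula.

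For serial dependence, let $(U_t)$ be a stationary Markov chain with a Frank copula, and let $(\epsilon_t)$ be i.i.d. and independent of it. The resulting process is an S-vine in which only the edges $(F_{1t},F_{2t})$ and $(F_{1t},F_{1,t+1})$ can differ from independence. In (ii), the transformed process has the same form. In (i), it has the same law, because the Frank copula is radially symmetric. $\square$

## Appendix B. Technical lemmas

**Lemma B.1.** *(i) If $c$ is moderate, the density $\varphi(z)=c(\sigma(z))\prod_j\sigma'(z_j)$ of the logits satisfies*
$$
-C(1+\|z\|)\le\log\varphi(z)\le C-\|z\|/2 .
$$
*(ii) A vine with moderate pair copulas is moderate.*

*(iii) The Gaussian, Student, Clayton, Gumbel, Frank and Joe copulas and their reflections are moderate.*

**Proof.** (i) The function $\log\sigma'$ is Lipschitz, so $\log\varphi$ is moderate. This gives the lower bound. The unit cube centred at $z$ has probability at most $e^{1-\|z\|}$, and $\log\varphi$ oscillates by $o(\|z\|)$ on it. This gives the upper bound.

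(ii) For a moderate pair copula,
$$
\operatorname{logit}h(\sigma(s)\mid\sigma(t))=\log\int_0^\infty\varphi(s-r,t)\,dr-\log\int_0^\infty\varphi(s+r,t)\,dr .
$$
By (i), both terms are continuous and grow at most linearly. If $\|(s,t)\|=O(r_n)$, then (i) also shows that a range $r\le Cr_n$ carries at least half of each integral. On this range, moving $(s,t)$ by $o(r_n)$ multiplies the integrand by $e^{o(r_n)}$, uniformly. So both terms are moderate. The log density of a vine is built from such functions and the pair log densities by composition and addition.

(iii) Reflections only change the signs of logits, so they can be ignored. For Clayton, Frank and Joe copulas, $L$ is Lipschitz by Lemmas B.2 and B.3(i).

For the Gumbel copula, put $a=-\log u$, $b=-\log v$ and $r=(a^\theta+b^\theta)^{1/\theta}$. Then
$$
\log c=a+b-r+(\theta-1)\log(ab)+(1-2\theta)\log r+\log(r+\theta-1).
$$
This is Lipschitz in the logits, because $a$, $b$, $\log a$ and $\log b$ are.

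For the Student copula,
$$
L(z)=\frac{\nu+1}{\nu}(|z_1|+|z_2|)-\frac{\nu+2}{\nu}\|z\|+O(1).
$$
For the Gaussian copula, $L$ is a constant plus a quadratic form in the normal scores, which equal $\operatorname{sign}(z_i)\sqrt{2|z_i|}+O(1)$. Both functions are moderate. $\square$

Let $\mathcal K$ be the set of smooth Lipschitz functions $\gamma:\mathbb R\to\mathbb R$ such that $\gamma(s)-\kappa_\pm s$ has a finite limit as $s\to\pm\infty$, for some constants $\kappa_\pm$. Let $\mathcal N$ be the smallest class of functions on $\mathbb R^d$ that contains the affine functions and is closed under linear combinations and under $q\mapsto\gamma\circ q$ for $\gamma\in\mathcal K$.

**Lemma B.2.** *In a $\mathcal C$-vine, the functions $\operatorname{logit}u_{a\mid D}$ and $\log c_e(u_{a\mid D},u_{b\mid D})$ belong to $\mathcal N$ as functions of the logits $z$. Moreover, $\partial\operatorname{logit}u_{a\mid D}/\partial z_a$ is bounded below by a positive constant.*

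**Proof.** By the vine recursion and (V3), it suffices to treat a single pair copula. Reflections can again be ignored, and all three families are exchangeable. Put $s=\operatorname{logit}u$ and $t=\operatorname{logit}v$.

The functions $\sigma$, $\log(1+e^s)$ and
$$
\pi_\kappa(s)=\log\{(1+e^s)^\kappa-1\}\qquad(\kappa>0)
$$
lie in $\mathcal K$, and $\inf\pi_\kappa'>0$. Consequently $\log u,\log\bar u\in\mathcal N$, and $\mathcal N$ is closed under $(q,q')\mapsto\log(e^q+e^{q'})$.

For the Clayton copula,
$$
c=(1+\theta)(uv)^{-1-\theta}(u^{-\theta}+v^{-\theta}-1)^{-2-1/\theta},\qquad h(u\mid v)=\{1+v^\theta(u^{-\theta}-1)\}^{-1-1/\theta}.\tag{B.1}
$$
Here $\log(u^{-\theta}-1)=\pi_\theta(-s)$ and $\operatorname{logit}h=-\pi_{1+1/\theta}(\pi_\theta(-s)+\theta\log v)$. The claims follow.

For the Frank copula,
$$
\operatorname{logit}h(u\mid v)=\chi(s)-\theta v,\qquad\chi(s)=\log\frac{1-e^{-\theta u}}{e^{-\theta u}-e^{-\theta}},\tag{B.2}
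$$
and $c=\sigma'(\chi(s)-\theta v)\chi'(s)/\sigma'(s)$. Both $\chi(s)-s$ and $\log\chi'(s)$ are smooth functions of $u\in[0,1]$. The claims follow.

For the Joe copula, with $\Xi=\bar v^\theta\{1+\bar u^\theta(\bar v^{-\theta}-1)\}$,
$$
c=(\bar u\bar v)^{\theta-1}\,\Xi^{1/\theta-2}(\theta-1+\Xi),\qquad\operatorname{logit}h(u\mid v)=-\log(P_1+P_2+P_1P_2),\tag{B.3}
$$
where $\log P_1=-\pi_\theta(s)$ and $\log P_2=\pi_{1-1/\theta}(\pi_\theta(t)+\theta\log\bar u)$. This gives membership of $\mathcal N$.

For some $c_0>0$ we have $-\partial_s\log P_1\ge c_0$ and $-\partial_s\log P_2\ge c_0u$. The derivative $\partial_s\operatorname{logit}h$ is a combination of these two quantities with positive weights. The weights sum to at least one, and the first is at least $P_1/(1+P_1)=\bar u^\theta$. So the derivative is at least $c_0\max(u,\bar u^\theta)\ge c_02^{-\theta}$. $\square$

Fix an index $k$. A *regime* $\tau$ is a ranking of the indices $i\ne k$, together with a sign for each. A sequence of points $w\in\mathbb R^d$ is *in regime $\tau$* if

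- $w_k$ is bounded;
- each other $w_i$ tends to infinity with its sign;
- $|w_i|/|w_{i'}|\to\infty$ whenever $i$ ranks above $i'$.

Along such a sequence, every nonzero linear form in $w_{-k}$ diverges, with a sign determined by $\tau$.

**Lemma B.3.** *Let $q\in\mathcal N$.*

*(i) The function $q$ is Lipschitz. For each index $a$, there are an integer $B$ and a finite set $\Sigma\subset\mathbb R$ with the following property. For every $\epsilon>0$ there is an $r$ such that, from any line parallel to the $a$-th axis, one can remove at most $B$ intervals of length at most $r$, so that on each remaining interval $q$ is within $\epsilon$ of an affine function with slope in $\Sigma$.*

*(ii) For each regime $\tau$, there are a unique linear form $\lambda$ and a unique smooth function $\psi$ such that $q(w)=\lambda(w_{-k})+\psi(w_k)+o(1)$ along every sequence in regime $\tau$.*

**Proof.** Both statements hold for affine functions and pass to linear combinations. It remains to pass from $q$ to $\gamma\circ q$, which is again Lipschitz.

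(i) Apply the statement to $q$ with a smaller tolerance. On a remaining interval, $q$ is close to a function $\alpha s+\beta$. If $\alpha=0$, then $\gamma\circ q$ is close to a constant. If $\alpha\ne0$, also remove the interval on which $|\alpha s+\beta|\le s_0$, where $s_0$ is large and depends only on $\epsilon$ and $\gamma$. On what is left, $\gamma\circ q$ is close to affine functions with slopes $\kappa_\pm\alpha$. This removes at most $B+1$ further intervals, of uniformly bounded length.

(ii) If $\lambda=0$, then $\gamma(q)=\gamma(\psi(w_k))+o(1)$. Otherwise $q$ diverges with a fixed sign, and $\gamma(q)=\kappa_\pm q+\text{const}+o(1)$. Uniqueness holds because nonzero linear forms diverge. $\square$

For a function $q\in\mathcal N$ of the logits $w$ of $Y$, define its *profile* by $[q]^\tau(t)=\psi(w_k(t))$. If $q$ depends only on some of the coordinates, its profile depends only on the restriction of $\tau$ to them. If $\partial q/\partial w_a$ is bounded below by a positive constant for some $a\ne k$, then $w_a$ has a positive coefficient in $\lambda$, as one sees by adding $1$ to $w_a$. We call a function *quadratic* if it is a polynomial of degree at most two.

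**Lemma B.4.** *Let $Y$ have positive continuous marginal densities and a $\mathcal C$-vine copula. If $\log\widetilde g_k+[\widetilde L]^\tau$ is quadratic for every regime $\tau$, then $Y_k$ is normal and independent of $Y_{-k}$.*

**Proof.** Write $\widetilde L=\sum_eL_e$, where $L_e=\log c_e(u_{a\mid D},u_{b\mid D})$. We prove the following for each edge $e=(a,b\mid D)$, working from the highest tree downwards:

$(*)$ The profile $[L_e]^\tau$ is quadratic for every $\tau$. If $k\in\{a,b\}$, then $c_e$ is the independence copula.

If $k\notin\mathcal U_e$, the profile is constant and $(*)$ holds. Otherwise, assume $(*)$ for all higher trees. By (V1), every edge $e'\ne e$ with $a,b\in\mathcal U_{e'}$ then has quadratic profiles.

*Case 1: $k$ is a conditioned variable, say $k=a$.* For each copula in $\mathcal C$ there is an end of $(0,1)$ such that, as $v$ tends to it, $h(\cdot\mid v)$ converges to an increasing homeomorphism of $(0,1)$. By (B.1)–(B.3), before reflection this end is $1$ for Clayton, $0$ for Joe, and either end for Frank.

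Order $D$ as in (V3), and rank $d_1,\dots,d_r$ in increasing order. By Lemma B.2, the sign of $d_i$ decides to which end $u_{d_i\mid d_1,\dots,d_{i-1}}$ tends. Choose these signs to reach the ends just described. Then, at $y_k=t$, the variable $u_{k\mid D}$ converges to $\Upsilon(t)$, where $\Upsilon:\mathbb R\to(0,1)$ is a homeomorphism.

Complete this choice to two regimes $\tau^\pm$ that rank $b$ highest and differ only in the sign of $b$. Subtract the two quadratic functions given by the hypothesis. The term $\log\widetilde g_k$ cancels. Edges that do not involve both $k$ and $b$ contribute constants. Hence $[L_e]^{\tau^+}-[L_e]^{\tau^-}$ is quadratic. Up to a constant, this difference is $\beta\circ\Upsilon$, where
$$
\beta(u)=\lim_{v\uparrow1}\log\frac{c_e(u,v)}{c_e(\frac12,v)}-\lim_{v\downarrow0}\log\frac{c_e(u,v)}{c_e(\frac12,v)} .
$$
The limits are locally uniform in $u$. Up to constants,
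$$
\beta(u)=\begin{cases}(2\theta+1)\log u&\text{(Clayton)},\\ 2\theta u&\text{(Frank)},\\ (1-2\theta)\log\bar u+\log(\theta-1+\bar u^\theta)&\text{(Joe)}.\end{cases}
$$
Reflections can only change the sign of $\beta$ and exchange $u$ with $\bar u$.

In each case $\beta\circ\Upsilon$ is nonconstant and bounded on a half-line, so it is not a polynomial. Therefore $c_e$ is the independence copula, and $L_e=0$.

*Case 2: $k\in D$.* Put $u=u_{a\mid D}$ and $v=u_{b\mid D}$. In any regime, the linear part of $\operatorname{logit}u$ involves $w_a$ but not $w_b$, and the reverse holds for $v$. So both logits diverge, as do their sum and their difference. For a Frank or independence copula, $L_e$ then converges to a constant, and $(*)$ holds.

For a Clayton copula put $(\xi,\zeta,\kappa)=(\log u,\log v,\theta)$. For a Joe copula put $(\xi,\zeta,\kappa)=(\log\bar u,\log\bar v,\theta-1)$. For a reflected copula, reflect the arguments first. Each of $\xi$ and $\zeta$ tends to $0$ or to $-\infty$. If both diverge, so does $\xi-\zeta$. Hence (B.1) and (B.3) give
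$$
L_e=\kappa(\xi+\zeta)-(2\kappa+1)\max(\xi,\zeta)+\text{const}+o(1).\tag{B.4}
$$
So $[L_e]^\tau$ is a linear combination of $1$, $[\xi]^\tau$ and $[\zeta]^\tau$. By symmetry, it suffices to show that $[\xi]^\tau$ is quadratic.

Form four regimes from $\tau$. Move $b$ to the top, with either sign. Then either leave $a$ as it is, or move it just below $b$ with the sign for which $\xi\to0$.

Take the alternating sum of the four quadratic functions given by the hypothesis. The term $\log\widetilde g_k$ cancels, and so does every edge that does not involve both $a$ and $b$. Hence the alternating sum of the four profiles of $L_e$ is quadratic.

For one sign of $b$ we have $\zeta\to0$, and (B.4) reduces to $\kappa\xi$. For the other we have $\zeta-\xi\to-\infty$, and it reduces to $\kappa\zeta-(\kappa+1)\xi$. Both reductions hold up to a constant and $o(1)$. The profile of $\zeta$ does not depend on the position of $a$. The profile of $\xi$ is $[\xi]^\tau$ in the first position and zero in the second. So the alternating sum is $\pm(2\kappa+1)[\xi]^\tau$ plus a constant. This proves $(*)$.

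*Conclusion.* Every edge with $k$ in its conditioned set is now an independence copula. By the vine recursion, $u_{k\mid D}=u_k$ throughout, and no $u_{b\mid D}$ with $b\ne k$ depends on $u_k$. So $\widetilde c$ does not depend on $u_k$, and $Y_k$ is independent of $Y_{-k}$. The profiles of $\widetilde L$ are then constant. Hence $\log\widetilde g_k$ is quadratic, and $Y_k$ is normal. $\square$
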